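# The Exact Regret Exponent of Multi-robot Learning and Coverage with Vanishing Exploration

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A team of $N$ robots must cover a convex domain in $\mathbb R^n$ while learning its density from shared, noisy samples taken at the robots' own positions. We study the control law of Santos *et al.*, which moves each robot a fraction $\gamma^{(t)}$ of the way from its coverage position to an exploration target. The density is a Gaussian process with a known squared-exponential prior, conditioned to be positive. As in their analysis, the coverage positions are globally optimal for the current estimate. For $\gamma^{(t)}=(\log t)^{-g+o(1)}$, we prove that the best cumulative regret over all choices of targets is almost surely $T^{(w+2g)/(2w+2g)+o(1)}$. Here $w$ is the Waldschmidt constant of $N$ general points, which in the plane is the subject of Nagata's conjecture. An explicit sampling strategy attains this exponent with per-iteration regret at most $(\log t)^{-2g+o(1)}$, and no policy of any form with that per-iteration regret has a smaller exponent. The schedule $\gamma^{(t)}=1/t$ gives regret $T^{1-o(1)}$ for every choice of targets.**

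## I. INTRODUCTION

Coverage control places a team of robots so that the important parts of a domain lie close to some robot [1]. Importance is described by a density function. If the density is unknown and each robot measures it only where it stands, then the positions that cover the domain well do not reveal enough to identify those positions.

The usual remedies are exploration phases [2], [3] or a dedicated sampling robot [4]. Santos, Madhushani, Benevento and Leonard [5] proposed to dispense with both. In their Lookahead and Voronoi Estimate Coverage algorithms (LEC and VEC), every robot blends its coverage position with an exploration target, and the weight $\gamma^{(t)}$ of the target tends to zero. The aim is a team that both settles and has small cumulative regret. For a discrete domain and $\gamma^{(t)}=1/t$, they state a regret bound of order $\sqrt T$ up to logarithms.

This paper determines how far the two aims are compatible on a convex domain, for a positive field with a known squared-exponential prior. The answer is the exponent

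$$\chi(g)=\frac{w+2g}{2w+2g},\tag{1}$$

where $w$ is the asymptotic degree, per order of vanishing, that a polynomial needs in order to vanish at $N$ general points. We prove three almost sure statements.

1. Suppose $\gamma^{(t)}=(\log t)^{-g+o(1)}$ and the coverage positions are globally optimal for the estimate. Then the best sampling strategy has cumulative regret $T^{\chi(g)+o(1)}$ (Theorem 1).
2. Every policy whose per-iteration regret is at most $(\log t)^{-2g+o(1)}$ has cumulative regret at least $T^{\chi(g)-o(1)}$ (Theorem 2). The strategy of Theorem 1 attains this trade-off.
3. With $\gamma^{(t)}=1/t$, both LEC and VEC have regret $T^{1-o(1)}$. For VEC, no horizon-independent schedule decreasing to zero gives an exponent below one. These statements do not need global optimization (Theorem 3).

Square-root regret therefore requires the team to settle more slowly than every power of $1/\log t$. For $0<g<\infty$, the number of robots enters the exponent itself.

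Section II sets up the coverage problem and Section III the probabilistic model. Section IV presents the algorithm and proves the matching bounds. Section V treats LEC and VEC and evaluates the exponent in the plane. Section VI concludes.

### A. Related Work

Gaussian process coverage was studied in [2], [4], [5], [6]. Wei *et al.* [3] proved expected regret $O(T^{2/3}\log^3T)$ on graphs, measured against centroidal partitions, and later treated several tasks [7]. Their algorithms keep returning to exploration phases. Bounds of order $\sqrt T$, up to logarithms, are known for a different objective that rewards the density within sensing range [8]. Coverage is also an instance of linear partial monitoring, where global observability gives regret $\tilde O(T^{2/3})$ and curvature improves this to $\tilde O(\sqrt T)$ [9]. None of these works determines the cost of requiring exploration to vanish.

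The analysis in [5, Eq. (16)] bounds an error integrated over the domain by the posterior standard deviation at the robots' positions. Relating these two quantities is the main difficulty here, and it is a problem of analytic continuation from noisy data. Optimal rates for such continuation in one variable are given in [10].

In several variables, Waldschmidt [11] and Moreau [12] proved Schwarz lemmas in which $w$ controls functions with zeros of high order. Nivoche [13] used them to restate Nagata's conjecture in pluripotential theory. Our Lemma 5 is a variant for functions that are only small near the points. Its proof uses the Ohsawa–Takegoshi theorem [14] in the manner of Demailly [15]. Our rule for deciding when to explore is a deterministic relative of the variance-driven rule of [2].

## II. COVERAGE OF AN UNKNOWN DENSITY

Let $D\subset\mathbb R^n$ be compact and convex with nonempty interior. After translating and scaling, we may assume that $D$ lies in the unit ball. A configuration $\mathbf x\in D^N$ has Voronoi cells

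$$V_i(\mathbf x)=\{q\in D:\|q-x_i\|\le\|q-x_j\|\ \ \forall j\}.$$

Its locational cost for a continuous function $f$ is

$$\mathcal H(\mathbf x,f)=\int_D\min_i\|q-x_i\|^2f(q)\,dq.$$

Let $X$ be the set of configurations of distinct points, and let $X^\circ\subset X$ consist of those with all points interior to $D$. Define

$$\Gamma_i(\mathbf x,f)=2\int_{V_i(\mathbf x)}(x_i-q)f(q)\,dq.$$

On $X^\circ$, the vector $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ is the gradient of $\mathcal H$ [1]. It is locally Lipschitz on $X$, because a displacement of size $\epsilon$ changes each cell by a set of volume $O(\epsilon)$. Its zeros in $X$ are the centroidal Voronoi tessellations (CVTs).

A *policy* chooses $\mathbf x^{(t)}\in D^N$ as a measurable function of all earlier measurements and an independent random seed. The team then observes

$$y_i^{(t)}=\phi(x_i^{(t)})+\varepsilon_i^{(t)},$$

where $\phi$ is the unknown density and the noises are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $\mathcal F_t$ be generated by the seed and the first $t$ iterations. As in [5], travel between iterations is not charged.

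## III. GAUSSIAN PROCESS MODEL OF THE FIELD

We take $\phi\sim GP(\mu,k)$ with $\mu$ continuous and $k(q,q')=\exp(-\|q-q'\|^2/2\tau^2)$. Put $G(q)=\exp(-\|q\|^2/2\tau^2)$. Expanding $\exp(q^\intercal q'/\tau^2)$ gives the representation

$$\phi(q)=\mu(q)+G(q)\sum_{a\in\mathbb N^n}\frac{\xi_a\,q^a}{\tau^{|a|}\sqrt{a!}},$$

with independent standard normal $\xi_a$. Polynomials are dense in $C(D)$, so the event $\{\phi>0\text{ on }D\}$ has positive probability. Our results hold almost surely on this event, hence under the prior conditioned on it. All posteriors refer to the unconditioned prior.

For a real power series $F=\sum_aF_aq^a$, define

$$\|F\|_*^2=\sum_aF_a^2\,\tau^{2|a|}a!,\qquad E_t(F)=\|F\|_*^2+\sigma^{-2}\sum_{s\le t}\sum_i(GF)(x_i^{(s)})^2.$$

Adaptive sampling does not alter the likelihood, so the posterior given $\mathcal F_t$ is Gaussian with precision form $E_t$. Thus, for any $\mathcal F_t$-measurable continuous linear functional $\ell$ on $C(D)$,

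$$\operatorname{Var}(\ell(\phi)\mid\mathcal F_t)=\max\{\ell(GF)^2:E_t(F)\le1\}.\tag{2}$$

Let $\mu^{(t)}$ and $\sigma^{(t)}$ be the posterior mean and standard deviation, and put $\bar\sigma^{(t)}=\max_D\sigma^{(t)}$. This sequence is non-increasing and $\bar\sigma^{(0)}=1$. Taking $F$ constant in (2) gives

$$\bar\sigma^{(t)}\ge 1/(C\sqrt t),\qquad t\ge1.\tag{3}$$

For any $p_1,\dots,p_T\in D$, let $v_t$ be the variance at $p_t$ given measurements at $p_1,\dots,p_{t-1}$. Then $\sum_t\log(1+\sigma^{-2}v_t)=O(\log^{n+1}T)$, uniformly in the points [16, Lemma 5.3 and Theorem 5]. Additional measurements only reduce variances, so every policy satisfies

$$\sum_{t\le T}\max_i\sigma^{(t-1)}(x_i^{(t)})^2=O(\log^{n+1}T).\tag{4}$$

## IV. ALGORITHM

### A. Blending Estimation and Coverage

Following [5], define the surrogate density and its error by

$$\phi^{(t)}=\mu^{(t-1)}-\sqrt{\beta^{(t)}}\,\sigma^{(t-1)},\qquad\Delta^{(t)}=\int_D|\phi-\phi^{(t)}|.$$

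A *blended policy* places the robots at

$$x_i^{(t)}=(1-\gamma^{(t)})c_i^{(t)}+\gamma^{(t)}e_i^{(t)}.\tag{5}$$

The coverage positions $c_i^{(t)}$ are computed from the surrogate. The targets $e_i^{(t)}\in D$ are chosen by a *sampling strategy*, which may be any $\mathcal F_{t-1}$-measurable rule.

Algorithm 1 differs from VEC in two respects. It maximizes uncertainty at the point where the measurement will be taken, rather than at the target. It also explores at only a small fraction of the iterations, which are counted by $M^{(t)}$. The sampling strategy does not use $w$ or $g$. Ties are broken measurably.

> **Algorithm 1: Reachable Estimate Coverage (REC)**
>
> **Input:** $N$, $D$, the prior, sequences $\{\beta^{(t)}\}$ and $\{\gamma^{(t)}\}$. Set $M^{(0)}=0$.
>
> **For** $t=1,2,\dots$:
> 1. Compute $\mathbf c^{(t)}\in\operatorname{argmin}_{D^N}\mathcal H(\cdot,\phi^{(t)})$.
> 2. If $M^{(t-1)}<t(\bar\sigma^{(t-1)})^2$, *explore*: set $M^{(t)}=M^{(t-1)}+1$ and
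> $$e_i^{(t)}\in\operatorname*{argmax}_{e\in V_i(\mathbf c^{(t)})}\sigma^{(t-1)}\big((1-\gamma^{(t)})c_i^{(t)}+\gamma^{(t)}e\big).$$
> 3. Otherwise set $M^{(t)}=M^{(t-1)}$ and $e_i^{(t)}=c_i^{(t)}$.
> 4. Move to the positions (5), measure, and update the posterior.

### B. Theoretical Results

**Definition 1.** *The regret at iteration $t$ is $r^{(t)}=\mathcal H(\mathbf x^{(t)},\phi)-\min_{\mathbf x}\mathcal H(\mathbf x,\phi)$. The cumulative regret is $R^{(T)}=\sum_{t\le T}r^{(t)}$.*

**Definition 2.** *For a tuple $\mathbf x$ of distinct points, $\alpha_m(\mathbf x)$ is the least degree of a nonzero polynomial whose derivatives of order less than $m$ vanish at every $x_i$. Let $\alpha_m$ be its maximum over $N$-tuples in $\mathbb R^n$. The Waldschmidt constant of $N$ general points is*

$$w=\lim_{m\to\infty}\alpha_m/m.$$

The inequality $\alpha_m(\mathbf x)\ge\alpha$ says that a matrix, whose entries are polynomials in $\mathbf x$, has full column rank. Hence $\alpha_m(\mathbf x)=\alpha_m$ outside a proper algebraic set, and real and complex coefficients give the same value. Multiplying polynomials shows that $\alpha_m$ is subadditive, so the limit exists. Clearly $1\le w\le N$.

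**Assumptions.**

(A1) *The field and noise follow the model of Sections II and III, with $\mu,\tau,\sigma$ known.*

(A2) *The schedules are deterministic and independent of the horizon. The sequence $\gamma^{(t)}\in[0,1]$ is non-increasing. The sequence $\beta^{(t)}\ge0$ is non-decreasing and at most $t^{o(1)}$.*

(A3) *In (5), $\mathbf c^{(t)}$ minimizes $\mathcal H(\cdot,\phi^{(t)})$ over $D^N$.*

Assumptions (A1) and (A3) correspond to those used in the analysis of [5]. Below, the constants $C$ and the terms $o(1)$ may depend on the model and on the realized run.

The first two lemmas describe the cost near its minimum and the accuracy of the surrogate.

**Lemma 1.** *Almost surely on $\{\phi>0\}$, the following hold.*

*(a) The set $\mathcal C$ of CVTs of $\phi$ is a finite subset of $X^\circ$, and $\operatorname{dist}(\mathbf x,\mathcal C)\le C\|\Gamma(\mathbf x,\phi)\|$ on $X$.*

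*(b) The cost has a minimizer $\mathbf x^*\in\mathcal C$, unique up to relabeling. If $\delta(\mathbf x)$ is the distance from $\mathbf x\in D^N$ to the nearest relabeling of $\mathbf x^*$, then*

$$\delta(\mathbf x)^2/C\le\mathcal H(\mathbf x,\phi)-\mathcal H(\mathbf x^*,\phi)\le C\delta(\mathbf x)^2.\tag{6}$$

*(c) $\alpha_m(\mathbf x^*)=\alpha_m$ for every $m$.*

*Proof.* The Fourier transform of $k$ is positive, so $\int\psi\phi$ has positive variance for every nonzero $\psi\in L^2(D)$. Fix $\mathbf x_0\in X^\circ$. It follows that the Gaussian vector $\zeta=\Gamma(\mathbf x_0,\phi)\in\mathbb R^{nN}$ has a density.

Gaussian regression gives $\phi=\phi_0+\sum_l\zeta_lf_l$, where $\phi_0$ is independent of $\zeta$ and the $f_l$ are deterministic and continuous. Therefore

$$\Gamma(\mathbf x,\phi)=\Gamma(\mathbf x,\phi_0)+J(\mathbf x)\zeta,$$

with $J$ deterministic, locally Lipschitz, and $J(\mathbf x_0)=I$. On a small ball about $\mathbf x_0$, the map $\Theta=-J^{-1}\Gamma(\cdot,\phi_0)$ is Lipschitz, and $\Gamma(\cdot,\phi)=J(\zeta-\Theta)$.

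Condition on $\phi_0$. The points where $\Theta$ is not differentiable, or where some $\alpha_m(\mathbf x)<\alpha_m$, form a null set, so their image is null. The image of $\{\det D\Theta=0\}$ is null by the area formula. Almost surely $\zeta$ avoids both images. Countably many such balls cover $X^\circ$. Hence, almost surely, at every zero $\mathbf x\in X^\circ$ the map $\Gamma(\cdot,\phi)$ has an invertible derivative, and $\alpha_m(\mathbf x)=\alpha_m$ for all $m$.

Now let $\phi>0$, and take a convergent sequence in $X$ along which $\Gamma\to0$. Suppose several robots have the same limit. Their cells together contain a fixed neighborhood of that limit in $D$, so one of them, $i$, has a cell of volume bounded below. Let $j$ be another of them and let $u$ be the unit vector from $x_j$ to $x_i$. On $V_i$ we have $u^\intercal(q-x_i)\ge-\|x_i-x_j\|/2\to0$. A sufficiently thin slab contains at most half the volume of $V_i$, so $u^\intercal\Gamma_i$ stays away from zero. This is a contradiction.

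The limit therefore lies in $X$ and is a CVT. It lies in $X^\circ$ because centroids are interior points. So $\mathcal C$ is compact, and invertibility of the derivative at its points gives (a).

A minimizer has distinct points, since moving a duplicate robot to a free point lowers the cost. It is a CVT, since otherwise moving the robots to their centroids lowers the cost. This gives (c).

For uniqueness we use [17, Lemma 2.6]: a continuous Gaussian process on a compact metric space, whose increments between distinct indices have positive variance, almost surely has a unique minimizer. Apply this to $\mathcal H$, indexed by the nonempty subsets of $D$ with at most $N$ points under the Hausdorff metric.

Finally, the Hessian at $\mathbf x^*$ exists, is invertible and is positive semidefinite. Taylor's formula and compactness give (6). □

**Lemma 2.** *Let $B^{(t)}=\sqrt{\log t}+\sqrt{\beta^{(t)}}$. For any policy, almost surely on $\{\phi>0\}$ and for all large $t$,*

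$$\Delta^{(t)}\le CB^{(t)}\bar\sigma^{(t-1)}.$$

*Moreover, every minimizer $\mathbf c$ of $\mathcal H(\cdot,\phi^{(t)})$ satisfies $\delta(\mathbf c)\le C\Delta^{(t)}$.*

*Proof.* Given $\mathcal F_{t-1}$, the field $Z=(\phi-\mu^{(t-1)})/\bar\sigma^{(t-1)}$ is centered Gaussian with variance at most one. Let $Y$ be the average of $Z^2$ over $D$. Jensen's inequality gives $\mathbb Ee^{Y/4}\le\sqrt2$, so $\mathbb P(Y>8\log t)\le\sqrt2\,t^{-2}$. The Borel–Cantelli lemma gives the first claim.

For the second, (6) and the optimality of $\mathbf c$ give

$$\delta(\mathbf c)^2/C\le\mathcal H(\mathbf c,\phi-\phi^{(t)})-\mathcal H(\mathbf x^*,\phi-\phi^{(t)})\le4\,\delta(\mathbf c)\,\Delta^{(t)}.\qquad\square$$

At horizon $T$, the relevant polynomials have degree of order

$$h=\frac{\log T}{\log\log T}.$$

We repeatedly use $C^h=T^{o(1)}$, $h^h=T^{1-o(1)}$ and $(\log T)^h=T$. For $\rho\ge1$, put $|F|_\rho=\sum_a|F_a|\rho^{|a|}$. This norm is submultiplicative and bounds $|F|$ on the complex ball of radius $\rho$.

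**Lemma 3.** *Let $P,P'$ be real polynomials of degree at most $d$.*

*(a) If $Q\subset[-1,1]^n$ is a cube, then $|P|_1^2\le C^{d+1}\int_QP^2$, where $C$ depends only on $n$ and the side of $Q$.*

*(b) $|P|_1|P'|_1\le4^{nd}|PP'|_1$.*

*(c) If $P$ vanishes to order $m$ at $p\in D$, then $|P(q)|\le4^d|P|_1\|q-p\|^m$ on $D$.*

*(d) If $d=O(h)$, then $\|P\|_*\le T^{o(1)}|P|_{\sqrt h}$.*

*(e) Let $\|F\|_*\le1$, and let $\tilde F$ consist of the terms of $F$ of degree at most $4h$. For large $T$, uniformly in $F$, we have $|\tilde F|_{\sqrt h}\le T^{o(1)}$ and $|F-\tilde F|_1\le1/T$.*

*Proof.* (a) Let $Q$ have side $b$. Interpolate $P$ on a product grid in $Q$ with $d+1$ nodes per axis and spacing $b/(d+1)$. The $j$th univariate Lagrange polynomial has norm $|\cdot|_1$ at most

$$\frac{(2(d+1)/b)^d}{j!\,(d-j)!}\le C^{d+1}.$$

So $|P|_1$ is at most $C^{d+1}$ times the sum of $|P|$ over the grid. Average over translates of the grid and apply the Cauchy–Schwarz inequality.

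(b) The Mahler measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(P)\le|P|_1\le2^{nd}\mathsf M(P)$ [18].

(c) The polynomial $y\mapsto P(p+y)$ has norm at most $2^d|P|_1$ and no terms of degree below $m$. Also $\|q-p\|\le2$.

(d) Since $a!\le d^{|a|}$, we have $\|P\|_*\le\sum_a|P_a|(\tau\sqrt d)^{|a|}\le C^h|P|_{\sqrt h}$.

(e) The Cauchy–Schwarz inequality gives $|F|_{\sqrt h}\le e^{nh/2\tau^2}$. Then $|F-\tilde F|_1\le h^{-2h}|F|_{\sqrt h}\le T^{-2+o(1)}$. □

All our lower bounds come from the next lemma. It says that regret is large whenever a polynomial of low degree is small at the sampled points.

**Lemma 4.** *For any policy, almost surely on $\{\phi>0\}$, the following holds for every $A>0$. As $T\to\infty$ through powers of two,*

$$R^{(T)}\ge\frac{T^{1-o(1)}\,(\bar\sigma^{(t_0)})^4}{h^{2\deg P}+\sum_{t_0<s\le T}\sum_iP(x_i^{(s)})^4},\tag{7}$$

*uniformly over $t_0\in\{0,\dots,T\}$ and real polynomials $P$ with $|P|_1=1$ and $\deg P\le Ah$. Both $t_0$ and $P$ may depend on the whole run.*

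*Proof.* Let $\lambda_t(q)$ be the first coordinate of $q-x_1^{(t)}$, and put

$$\ell_t(f)=\int_{V_1(\mathbf x^{(t)})}\lambda_tf,\qquad v_t=\operatorname{Var}(\ell_t(\phi)\mid\mathcal F_{t-1}).$$

Let $T=2^j$. Since $\ell_t(\phi)$ is conditionally Gaussian, the event $\ell_t(\phi)^2<j^{-4}v_t$ has probability at most $j^{-2}$. By Markov's inequality and the Borel–Cantelli lemma, for all large $j$ it occurs for at most a quarter of the $t\in(T/2,T]$. The rest of the proof is deterministic.

For each $i$, choose a closed cube $Q_i$ in the interior of $V_i(\mathbf x^*)$ on which the first coordinate of $q-x_i^*$ is positive. There is $\delta_0>0$ such that $\delta(\mathbf x^{(t)})\le\delta_0$ has two consequences. First, $|\ell_t(\phi)|\le C\delta(\mathbf x^{(t)})$, because $-2\ell_t(\phi)$ is a component of $\Gamma$. Second, some $Q_i$ lies in $V_1(\mathbf x^{(t)})$, with $\lambda_t\ge\delta_0$ on $Q_i$.

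If $\delta(\mathbf x^{(t)})>\delta_0$ for at least a quarter of the $t\in(T/2,T]$, then $R^{(T)}\ge T/C$ and (7) holds. Otherwise, by (6), at least $T/4$ of these iterations satisfy

$$\delta(\mathbf x^{(t)})\le\delta_0,\qquad r^{(t)}\ge v_t/(Cj^4).\tag{8}$$

Fix such a $t$. By (2), there is $F$ with $E_{t_0}(F)\le1$ and $\max_D|GF|=\bar\sigma^{(t_0)}$. Lemma 3(e) and (3) give

$$|\tilde F|_1\ge\bar\sigma^{(t_0)}/2,\qquad\sum_{s\le t_0}\sum_i\tilde F(x_i^{(s)})^2\le C.$$

We test (2) with the polynomial $W=\lambda_t(\tilde FP)^2$. The integrand of $\ell_t(GW)$ is nonnegative, so Lemma 3(a),(b) give

$$\ell_t(GW)\ge\frac1C\int_{Q_i}(\tilde FP)^2\ge T^{-o(1)}(\bar\sigma^{(t_0)})^2.$$

By Lemma 3(d),(e),

$$\|W\|_*^2\le T^{o(1)}|P|_{\sqrt h}^4\le T^{o(1)}h^{2\deg P}.$$

On $D$ we have both $W^2\le T^{o(1)}\tilde F^2$ and $W^2\le T^{o(1)}P^4$. Use the first bound for $s\le t_0$ and the second for $s>t_0$. This shows that $E_T(W)$, and hence $E_{t-1}(W)$, is at most $T^{o(1)}$ times the denominator of (7).

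Finally, $v_t\ge\ell_t(GW)^2/E_{t-1}(W)$ by (2). Summing (8) proves the lemma. □

The upper bound needs a converse: a function that is small near the robots is small on the whole domain. In the next lemma, balls are taken in $\mathbb C^n$.

**Lemma 5.** *Let $\mathbf p$ be a tuple of distinct points of $D$, let $m\ge1$, and put $\alpha=\alpha_m(\mathbf p)$. There are a neighborhood $U$ of $\mathbf p$, among tuples in $D$, and a constant $C$ with the following property.*

*Let $\mathbf z\in U$, $\rho\ge8$, $0<\gamma\le1$ and $0<\epsilon<1$. Let $F$ be entire, with $|F|\le1$ on $\mathbb B(0,\rho)$ and $|F|\le\epsilon$ on every $\mathbb B(z_i,\gamma)$. Then $|F|\le\epsilon^\vartheta$ on $D$, where*

$$\vartheta=\frac{\alpha\log\rho-C}{(\alpha+n)\log\rho+(m+n)\log(1/\gamma)}.$$

*Proof.* We use the Ohsawa–Takegoshi theorem for extension from a point [14], [15]. If $u$ is plurisubharmonic on $\mathbb B(0,\rho)$ and $u(q)>-\infty$, it provides a holomorphic $\Psi$ on that ball with

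$$\Psi(q)=1,\qquad\int|\Psi|^2e^{-u}\le C_n\rho^{2n}e^{-u(q)}.$$

Define $\nu>0$ by $\epsilon^\nu=\rho^{-\alpha-n}\gamma^{m+n}$. Fix $q\in D$ with $F(q)\ne0$, put $L=|F(q)|^{-\nu}$, and take $u=2\nu\log|F|$. The bounds on $F$ and the mean value inequality give

$$|\Psi|\le CL\quad\text{on }\mathbb B(0,\rho/2),$$

$$|\Psi|\le CL\epsilon^\nu(\rho/\gamma)^n=CL\rho^{-\alpha}\gamma^m\quad\text{on }\mathbb B(z_i,\gamma/2).$$

Let $\Psi_0$ be the Taylor polynomial of $\Psi$ at the origin of degree less than $\alpha$. The first bound gives $|\Psi-\Psi_0|\le CL\rho^{-\alpha}$ on $\mathbb B(0,2)$. Apply Cauchy's estimates to $\Psi$ and to $\Psi-\Psi_0$. They show that every derivative of $\Psi_0$ of order less than $m$ is at most $CL\rho^{-\alpha}$ in modulus at every $z_i$.

By the definition of $\alpha$, these derivatives determine a polynomial of degree less than $\alpha$ when $\mathbf z=\mathbf p$. The corresponding linear map remains injective, with uniformly bounded inverse, for $\mathbf z$ near $\mathbf p$. Hence $|\Psi_0|_1\le CL\rho^{-\alpha}$, and

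$$1=|\Psi(q)|\le CL\rho^{-\alpha}.$$

Thus $|F(q)|^\nu\le C\rho^{-\alpha}$. Substituting the definition of $\nu$ gives the claim. □

We can now prove the main result.

**Theorem 1.** *Assume (A1)–(A3), and let $\gamma^{(t)}=(\log t)^{-g+o(1)}$ with $0\le g<\infty$.*

*(a) For every sampling strategy, almost surely on $\{\phi>0\}$,*

$$R^{(T)}\ge T^{\chi(g)-o(1)}.$$

*(b) For REC, almost surely on $\{\phi>0\}$,*

$$R^{(T)}=T^{\chi(g)+o(1)}\qquad\text{and}\qquad r^{(t)}=O\big((\gamma^{(t)})^2\big).$$

*Proof of (a).* Since $R^{(T)}$ is non-decreasing, it suffices to treat powers of two. Let $t_0$ be the largest $s\le T$ with

$$\bar\sigma^{(s)}\ge(\log T)^{-g}/B^{(T)}.\tag{9}$$

Then $\bar\sigma^{(t_0)}\ge T^{-o(1)}$. For $\max(t_0+2,e^h)\le s\le T$, Lemma 2 gives $\Delta^{(s)}\le C(\log T)^{-g}$, and the schedule satisfies $\gamma^{(s)}\le(\log T)^{-g+o(1)}$. By (5) and Lemma 2, all but $T^{o(1)}$ of the $s\in(t_0,T]$ therefore satisfy

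$$\delta(\mathbf x^{(s)})\le(\log T)^{-g+o(1)}.\tag{10}$$

Put $\kappa=1/(4w+4g)$ and $m=\lceil\kappa h\rceil$. Choose $P$ with $|P|_1=1$ that vanishes to order $m$ at the points of $\mathbf x^*$ and has degree at most $\alpha_m=(w+o(1))\kappa h$. Then $h^{2\deg P}\le T^{2w\kappa+o(1)}$.

Whenever (10) holds, Lemma 3(c) and (6) give

$$P(x_i^{(s)})^4\le T^{o(1)}\,\delta(\mathbf x^{(s)})^{4m-2}\,r^{(s)}\le T^{-4g\kappa+o(1)}\,r^{(s)}.$$

At the remaining iterations we use $|P|\le1$. Lemma 4 now yields

$$R^{(T)}\big(T^{2w\kappa}+T^{-4g\kappa}R^{(T)}\big)\ge T^{1-o(1)}.$$

So either $R^{(T)}\ge T^{1-2w\kappa-o(1)}$ or $R^{(T)}\ge T^{1/2+2g\kappa-o(1)}$. Both exponents equal $\chi(g)$.

*Proof of (b).* Say that $\theta\in(0,1]$ is *admissible* if

$$(\bar\sigma^{(t-1)})^2\le(M^{(t-1)})^{-\theta+o(1)}$$

as $t\to\infty$ through the iterations with $M^{(t-1)}\ge\sqrt t$.

*Step 1: what admissibility implies.* At an exploring iteration, $M^{(t-1)}<t(\bar\sigma^{(t-1)})^2$. If $\theta$ is admissible, this forces $M^{(t-1)}\le t^{1/(1+\theta)+o(1)}$. The counter changes only at exploring iterations, so the bound holds for all $t$.

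Consequently, for large $t$ some $s\in(t/2,t]$ is not exploring, and then $(\bar\sigma^{(s-1)})^2\le M^{(s-1)}/s$. Monotonicity of $\bar\sigma$ and Lemma 2 give

$$M^{(t)}\le t^{\frac1{1+\theta}+o(1)},\qquad\delta(\mathbf c^{(t)})^2\le t^{\frac1{1+\theta}-1+o(1)}.\tag{11}$$

*Step 2: obtaining admissible exponents.* Suppose $M=M^{(t-1)}\ge\sqrt t$, and define $h$ using the horizon $T=t$. At least $M/2$ exploring iterations lie in $[M/2,t)$. By (4), one of them, $s$, satisfies

$$\max_i\sigma^{(s-1)}(x_i^{(s)})\le M^{-1/2+o(1)}.$$

By the choice of targets, the same bound holds for $\sigma^{(s-1)}$ throughout each reachable set

$$\mathcal A_i=(1-\gamma^{(s)})c_i^{(s)}+\gamma^{(s)}V_i(\mathbf c^{(s)}).$$

Let $E_{t-1}(F)\le1$. Then $E_{s-1}(F)\le1$, so (2) and Lemma 3(e) give $|\tilde F|\le M^{-1/2+o(1)}$ on every $\mathcal A_i$.

Suppose $\mathcal A_i$ contains the cube $z_i+b\gamma^{(t)}[-1,1]^n$, with $b\in(0,1]$ fixed. Apply Lemma 3(a) to $y\mapsto\tilde F(z_i+b\gamma^{(t)}y)$. It extends the bound $M^{-1/2+o(1)}$ to the complex ball $\mathbb B(z_i,b\gamma^{(t)})$. Moreover, $|\tilde F|\le t^{o(1)}$ on $\mathbb B(0,\sqrt h)$, and

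$$\log\frac1{b\gamma^{(t)}}=(2g+o(1))\log\sqrt h.$$

Now suppose that, for all large $t$, the centers of these cubes lie in one of finitely many neighborhoods from Lemma 5, with fixed $m$ and $\alpha$. Normalize $\tilde F$ by its bound on $\mathbb B(0,\sqrt h)$, apply that lemma, and maximize over $F$ in (2). This shows that

$$\theta=\frac{\alpha}{\alpha+n+2g(m+n)}\tag{12}$$

is admissible.

*Step 3: convergence, using one robot.* Some cell $V_i(\mathbf c^{(s)})$ has volume at least $\operatorname{vol}(D)/N$. It is a convex subset of the unit ball, so it contains a cube whose side depends only on $D$ and $N$. Since $\gamma^{(s)}\ge\gamma^{(t)}$, the set $\mathcal A_i$ contains a cube of the required form.

Use Lemma 5 for a single point, with $m=\alpha=1$. Finitely many of its neighborhoods cover $D$. Thus some $\theta>0$ is admissible, and (11) gives $\delta(\mathbf c^{(t)})\to0$.

*Step 4: the sharp exponent, using all robots.* For large $s$, every cell $V_i(\mathbf c^{(s)})$ now contains a cube of fixed side centered at $c_i^{(s)}$. We may therefore take $\mathbf z=\mathbf c^{(s)}$, which approaches the finite set of relabelings of $\mathbf x^*$.

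By Lemma 1(c), the exponent (12) with $\alpha=\alpha_m$ is admissible for every $m$. As $m\to\infty$ it tends to $w/(w+2g)$, and $1/(1+\theta)$ tends to $\chi(g)$. Hence (5), (6) and (11) give

$$r^{(t)}\le t^{\chi(g)-1+o(1)}+C(\gamma^{(t)})^2\,\mathbf 1\{t\text{ is exploring}\},\qquad M^{(T)}\le T^{\chi(g)+o(1)}.$$

Since $\chi(g)<1$, the first term is $o((\gamma^{(t)})^2)$. Summing over $t$ and using (a) completes the proof. □

The same exponent limits every policy that settles as fast as REC.

**Theorem 2.** *Assume (A1) and fix any policy. Almost surely on $\{\phi>0\}$, for every $g\ge0$,*

$$r^{(t)}\le(\log t)^{-2g+o(1)}\quad\Longrightarrow\quad R^{(T)}\ge T^{\chi(g)-o(1)}.$$

*For each $g\ge0$, REC with $\gamma^{(t)}=(\log t)^{-g+o(1)}$ satisfies the left side and attains the exponent on the right.*

*Proof.* By (6), the hypothesis gives (10) for $e^h\le s\le T$. The part of the proof of Theorem 1(a) that follows (10) does not use the form of the policy. It applies with $t_0=0$. The last claim is Theorem 1(b). □

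**Remark 1.** *The hypothesis with $g=0$ always holds, so every policy has regret at least $T^{1/2-o(1)}$. REC with $\gamma^{(t)}=1/\log\log t$, for large $t$, has regret $T^{1/2+o(1)}$ and converges to optimal coverage. The two aims of [5] can thus be met together, with the same control law but a different sampling strategy and a much slower schedule.*

## V. CONSEQUENCES AND EXAMPLES

### A. The LEC and VEC Algorithms

The algorithms in [5] do not compute a global minimizer. They run a Lloyd-type flow until it reaches an equilibrium. To cover that implementation, we introduce an alternative to (A3).

(A3′) *Equation (5) holds with $\mathbf x^{(t)}\in X$, where $c_i^{(t)}$ is the centroid of $V_i(\mathbf x^{(t)})$ under $\phi^{(t)}$.*

**Theorem 3.** *Assume (A1), (A2) and $\gamma^{(t)}\to0$. The following hold almost surely on the event that $\phi>0$ and that, for all large $t$, (5) holds with (A3) or (A3′).*

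*(a) If $\gamma^{(t)}=O((\log t)^{-g})$ for every $g$, as when $\gamma^{(t)}=1/t$, then $R^{(T)}=T^{1-o(1)}$, whatever the sampling strategy.*

*(b) If at every iteration some target maximizes $\sigma^{(t-1)}$ over $D$, then, whatever the schedule,*

$$\limsup_{T\to\infty}\frac{\log R^{(T)}}{\log T}=1.$$

Part (a) applies to both LEC and VEC. Part (b) applies to VEC, whose targets maximize $\sigma^{(t-1)}$ over cells that cover $D$.

*Proof.* The bound $R^{(T)}\le CT$ always holds, so only lower bounds are needed.

(a) Under (A3′), multiplying (5) by the surrogate mass of the cell gives

$$\int_{V_i}(x_i^{(t)}-q)\,\phi^{(t)}=\gamma^{(t)}\int_{V_i}(e_i^{(t)}-q)\,\phi^{(t)}.$$

Thus $\|\Gamma(\mathbf x^{(t)},\phi)\|\le C(\gamma^{(t)}+\Delta^{(t)})$, and Lemma 1(a) gives

$$\operatorname{dist}(\mathbf x^{(t)},\mathcal C)\le C(\gamma^{(t)}+\Delta^{(t)}).$$

Under (A3), the same inequality follows from Lemma 2.

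Fix $\kappa>0$, put $g=1/\kappa$, and define $t_0$ by (9). As in the derivation of (10), all but $T^{o(1)}$ of the $s\in(t_0,T]$ satisfy $\operatorname{dist}(\mathbf x^{(s)},\mathcal C)\le(\log T)^{-g+o(1)}$.

Since $\mathcal C$ is finite, some nonzero polynomial $\Pi$ vanishes at every point of every CVT. Let $P$ be $\Pi^{\lceil\kappa h\rceil}$, normalized so that $|P|_1=1$. At the iterations just described, Lemma 3(c) gives $P(x_i^{(s)})^4\le T^{-4+o(1)}$. Lemma 4 then gives

$$R^{(T)}\ge T^{1-2\kappa\deg\Pi-o(1)}.$$

Letting $\kappa\to0$ proves (a).

(b) Suppose $R^{(T)}\le T^{1-\eta}$ for some $\eta\in(0,1)$ and all large $T$. Lemma 4 with $P=1$ and $t_0=T$ gives $\bar\sigma^{(T)}\le T^{-\eta/4+o(1)}$. By monotonicity and Lemma 2, $\Delta^{(t)}\le t^{-\eta/5}$ for large $t$.

Let $T$ be a large power of two. By (6), all but $T/4$ of the $s\le T$ satisfy $\delta(\mathbf x^{(s)})\le CT^{-\eta/2}$. Call these iterations accurate. Pick an accurate $t\in(T/2,T]$, and let $e=e_i^{(t)}$ maximize $\sigma^{(t-1)}$. At least $T/4$ accurate iterations precede $t$.

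We claim that $e$ is at distance at least $T^{-\eta/10}$ from every point of $\mathbf x^*$. Write $\bar\sigma=\bar\sigma^{(t-1)}$, and choose $F$ with $E_{t-1}(F)\le1$ and $(GF)(e)=\bar\sigma$. Then $|GF|\le\bar\sigma$ on $D$. By Lemma 3(a),(e) and (3), the function $G\tilde F$ has Lipschitz constant at most $T^{o(1)}\bar\sigma$ on $D$.

If the claim failed, then $GF\ge\bar\sigma/2$ at a sample point of each accurate iteration, and so $\bar\sigma^2\le C/T$. On the other hand, (6) gives $E_{t-1}(\Pi)\le C(1+R^{(T)})$, so $\bar\sigma^2\ge T^{\eta-1}/C$ by (2). This contradiction proves the claim.

Next, $\|x_i^{(t)}-c_i^{(t)}\|\le CT^{-\eta/5}$. Under (A3), both configurations are this close to a relabeling of $\mathbf x^*$, and the relabelings agree because $\gamma^{(t)}\to0$. Under (A3′), the cell masses are bounded below and $\|\Gamma(\mathbf x^{(t)},\phi^{(t)})\|\le CT^{-\eta/5}$.

The claim now gives $\|e-c_i^{(t)}\|\ge T^{-\eta/10}/2$. Since $x_i^{(t)}-c_i^{(t)}=\gamma^{(t)}(e-c_i^{(t)})$, we obtain

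$$\gamma^{(T)}\le\gamma^{(t)}\le CT^{-\eta/10}.$$

This holds for all large powers of two, so the schedule decays polynomially. Part (a) then contradicts $R^{(T)}\le T^{1-\eta}$. □

**Remark 2.** *Theorem 1 of [5] is stated for a discrete domain. Theorem 3 shows that its square-root rate does not extend to the convex domains on which LEC and VEC are defined.*

### B. The Exponent for Planar Teams

On a line, $\alpha_m=Nm$ and $w=N$. In the plane, the values of $w$ for $N\le9$ are classical and are listed in [13]. Table I gives the resulting exponents. It shows that a second or a fifth robot leaves the exponent unchanged.

**TABLE I.** Optimal regret exponent in the plane for $\gamma^{(t)}\sim1/\log t$

| $N$ | 1, 2 | 3 | 4, 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $w$ | 1 | 3/2 | 2 | 12/5 | 21/8 | 48/17 | 3 |
| $\chi(1)$ | 3/4 | 7/10 | 2/3 | 11/17 | 37/58 | 41/65 | 5/8 |

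Counting coefficients gives $w\le\sqrt N$. For $N\ge10$, equality follows from Nagata's conjecture. Nagata proved it for perfect squares [19], and a proof for all $N\ge10$ appeared in the recent preprint [20]; see also [21]. With that result, the planar exponent for $N\ge9$ is

$$\chi(g)=\frac{\sqrt N+2g}{2\sqrt N+2g}.$$

Theorems 1–3 do not depend on this evaluation of $w$.

## VI. CONCLUSIONS

For positive Gaussian fields with a known squared-exponential prior, we determined the exact trade-off between the exponent of cumulative regret and a per-iteration regret that decays as a power of $1/\log t$. With global optimization of the surrogate, the blended control law attains this trade-off by exploring rarely and maximizing uncertainty at reachable points. The number of robots and the dimension affect the exponent only through the Waldschmidt constant.

The results are asymptotic for a fixed team, and the $o(1)$ terms decay slowly. They do not conflict with the good performance reported in [5] over twenty iterations. We have not treated finite-horizon constants, estimated hyperparameters, or teams that share only part of their data.
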